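\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Fluctuations of the mean width]{Three Regimes for the Fluctuations of the Mean Width of Perturbed Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_N$ be independent copies of an isotropic log-concave vector in $\R^n$, with $n$ large. Suppose that at least $N^a$ of the weights $y_1,\dots,y_N$ have modulus at least $a\|y\|_\infty$. We show that the largest possible variance of the mean width of $\operatorname{conv}\{\pm y_iX_i\}$ is
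$\|y\|_\infty^2n^{-1}\exp(-\min\{\log N,\sqrt n,n^{3/2}/\log N\})$,
up to factors depending only on $a$ in front of and inside the exponential. For Gaussian, spherical and $B_p^N$ perturbations it follows that $\log N=O(\sqrt n)$ is the exact range in which the mean width is always within a factor $1\pm N^{-c}$ of its average over the points, with high probability. For $N\le e^{c\sqrt n}$ and arbitrary weights we determine the largest variance up to an absolute factor.
\end{abstract}

\maketitle

\section{Introduction and notation}

Once the expectation of a functional of a random polytope is known, one asks how far the functional strays from it. In a fixed dimension this question has a long history. For the mean width and related functionals, variance bounds were obtained for smooth convex bodies in \cite{R}, \cite{BFRV}, for Gaussian polytopes in \cite{HR}, and for rotationally invariant log-concave measures in \cite{PP}. The constants in these results depend on the dimension. In high dimensions the order of the mean width is known \cite{DGT}, \cite{AP2}, and the polytope is close to its expectation when the number of points is very large \cite{FV}. These results do not give the size of the fluctuations.

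Alonso-Guti\'errez and Prochno \cite{AP} multiplied $N$ isotropic log-concave points in $\R^n$ by the coordinates of a random vector $y$. For $n\le N\le e^{\sqrt n}$, and for $y$ Gaussian or uniform on the sphere or on an $\ell_p^N$-ball, they found the order of the mean width \emph{averaged over the points}, with a failure probability in $y$ which is a power of $N$. The restriction $N\le e^{\sqrt n}$ comes from an estimate for centroid bodies, and that estimate is now known up to $\log N\sim n/\log n$ \cite[Theorem 7.1]{Br}.

Here we ask at what cost the average over the points can be removed. We show that the cost is a negative power of $N$ throughout the range of \cite{AP}, and that for this statement the range cannot be enlarged, except for a constant in the exponent. In the worst case the concentration improves until $N\approx e^{\sqrt n}$, stalls until $N\approx e^n$, and then deteriorates. At $N\approx e^{n^{3/2}}$ it is no better than for a single point.

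Let us fix the notation. Throughout, $n,N\ge2$ and $X$ is an isotropic log-concave random vector in $\R^n$, that is, it has a log-concave density, mean zero and identity covariance. Its law is $\mu$, and $X_1,\dots,X_N$ are independent copies of it. For $y\in\R^N\setminus\{0\}$ let
$$
K_{N,y}=\operatorname{conv}\{\pm y_1X_1,\dots,\pm y_NX_N\}.
$$
The mean width is $w(K)=\int_{S^{n-1}}h_K\,d\sigma$, where $h_K$ is the support function and $\sigma$ is the uniform probability measure. With $y^*$ the decreasing rearrangement of $(|y_i|)$, put
$$
k(y)=\max_{j\le N}\Big(\frac{y_j^*}{y_1^*}\Big)^2\min\{\log j,n\},
\qquad
\kappa(y)=\min\Big\{k(y),\sqrt n,\frac{n^{3/2}}{\log N}\Big\}.
$$
The vector $y$ is deterministic unless we say otherwise.

The mean width is a $C\|y\|_\infty/\sqrt n$-Lipschitz function of the points. The dimension-free Poincar\'e inequality \cite{BKL} therefore bounds its variance by $C\|y\|^2_\infty/n$, and we know of no better earlier bound in this generality. Our first result gains an exponential factor.

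\begin{thm}\label{upper}
There are absolute constants $c,C>0$ such that, for all $n$, $N$, $X$ and $y$,
$$
\Var w(K_{N,y})\le C\,\frac{\|y\|_\infty^2}{n}\,e^{-c\kappa(y)}.
$$
If $X$ is uniformly distributed on a convex body, then $\kappa(y)$ can be replaced by $\min\{k(y),\sqrt n\}$.
\end{thm}

For $N\le e^n$ a single example shows that this is optimal for every perturbation. The fluctuations occur with constant probability, so the variance is not merely the effect of rare events.

\begin{thm}\label{product}
Let $X$ have independent coordinates of variance one, the first symmetric exponential and the others standard Gaussian. There are absolute constants $c,C,n_0>0$ such that for $n\ge n_0$, all $N$ and $y$, and every $b\in\R$,
$$
\Pro\Big(|w(K_{N,y})-b|\ge c\,\frac{\|y\|_\infty}{\sqrt n}\,\Delta\Big)\ge c,
\qquad \Delta=\frac{e^{-C\sqrt n}}{\log N}.
$$
If $N\le e^n$, the same holds with $\Delta=e^{-C\kappa(y)}$.
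\end{thm}

For $0<a\le1$, call $y$ \emph{$a$-flat} if at least $N^a$ of its coordinates have modulus at least $a\|y\|_\infty$. The vector $(1,\dots,1)$ is $1$-flat. For $a$-flat $y$ we have $a^3\kappa_{n,N}\le\kappa(y)\le\kappa_{n,N}$, where
$$
\kappa_{n,N}=\min\Big\{\log N,\sqrt n,\frac{n^{3/2}}{\log N}\Big\}.
$$
For such weights Theorem \ref{upper} is optimal for every $N$.

\begin{thm}\label{cone}
Let $0<a\le 1$, $n\ge n_0(a)$ and $N\ge2$, and let $y$ be $a$-flat. There is an unconditional isotropic log-concave vector $X$ in $\R^n$, depending on $y$, such that for every $b\in\R$
$$
\Pro\Big(|w(K_{N,y})-b|\ge c_a\frac{\|y\|_\infty}{\sqrt n}\,e^{-C_a\kappa_{n,N}}\Big)\ge c .
$$
Consequently,
$$
c_ae^{-C_a\kappa_{n,N}}\le\frac{n}{\|y\|_\infty^2}\,\sup_X\Var w(K_{N,y})\le Ce^{-c_a\kappa_{n,N}}.
$$
\end{thm}

To our knowledge this is new already for unperturbed polytopes. The example for large $N$ is an exponential density on a very long double cone. By the last assertion of Theorem \ref{upper}, the third regime does not occur for uniform distributions on convex bodies.

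For the random perturbations in Theorems 1.1--1.3 of \cite{AP} we obtain the following.

\begin{cor}\label{random}
Let $y$ be independent of the points and be standard Gaussian, uniform on $S^{N-1}$, or uniform on the unit ball $B_p^N$ of $\ell_p^N$, $1\le p\le\infty$. Let $\mathcal R=w(K_{N,y})/\E_{X_1,\dots,X_N}w(K_{N,y})$.
\begin{itemize}
\item[a)] For every $X$ we have $\Pro(|\mathcal R-1|>e^{-c\kappa_{n,N}})\le Ce^{-c\kappa_{n,N}}$. In particular, $\Pro(|\mathcal R-1|>N^{-c})\le CN^{-c}$ if $N\le e^{\sqrt n}$.
\item[b)] For the vector of Theorem \ref{product} and $n\ge n_0$, we have $\Pro(|\mathcal R-1|\ge e^{-C\sqrt n}/\log^2N)\ge c$. This error is $N^{-o(1)}$ if $\log N/\sqrt n\to\infty$.
\end{itemize}
\end{cor}

Finally, in the first regime the constants in the exponent can be removed. Let $\Psi(s)$ be the probability that a standard Gaussian variable exceeds $s$ in modulus. Define $m=m(y)$ and $q_1,\dots,q_N$ by
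$$
q_i=\Psi(m/|y_i|),\qquad \sum_{i=1}^Nq_i=\frac12 .
$$
The number $m(y)$ plays the role of the Orlicz norms in \cite{AP}.

\begin{thm}\label{exact}
There is an absolute constant $c_0>0$ such that, for $2\le N\le e^{c_0\sqrt n}$ and every $y$,
$$
\sup_X\Var w(K_{N,y})\sim\frac{m(y)^2}{n}\sum_{i=1}^Nq_i^2 .
$$
The order is attained by the standard Gaussian vector. For $y=(1,\dots,1)$ it equals $\frac{\log N}{nN}$.
\end{thm}

Section \ref{prelim} collects the tools. Section \ref{caps} proves Theorem \ref{upper}. Its main step is Proposition \ref{capprop}, which bounds the overlap of a convex set with a random half-space of the same measure. Section \ref{examples} contains the examples and the proof of Corollary \ref{random}, and Section \ref{few} proves Theorem \ref{exact}.

The letters $c,C,c_1,\dots$ stand for positive absolute constants, not always the same, and a subscript $a$ allows dependence on $a$. We write $A\sim B$ if $cA\le B\le CA$. The standard Gaussian measure in any dimension is $\gamma$, and $G,G'$ are standard Gaussian vectors, independent of each other and of everything else. In the proofs we assume $1=y_1\ge y_2\ge\dots\ge0$ and ignore indices with $y_i=0$. We put
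$$
h=h_{K_{N,y}},\qquad h_i(g)=\max_{j\ne i}y_j|\ip{X_j}{g}|,\qquad W=\int h\,d\gamma .
$$
Thus $W=\E|G|\,w(K_{N,y})$, and $\E|G|\sim\sqrt n$.

\section{Preliminary Results}\label{prelim}

We rely on three theorems. The first is due to Paouris \cite{Pa} and the second is the slicing theorem of Klartag and Lehec \cite{KL}. The third is the recently proved Kannan--Lov\'asz--Simonovits conjecture; see \cite[Theorem 1.1]{BKL}, which builds on a criterion of Song and Zhang.

\begin{thm}\label{tools}
There is $C_0\ge1$ such that every isotropic log-concave vector $Y$ in $\R^d$, $d\ge1$, has the following properties.
\begin{enumerate}
\item $\Pro(|Y|>C_0(\sqrt d+u))\le e^{-u}$ for $u\ge0$.
\item The density of $Y$ is at most $C_0^d$.
\item $\Var F(Y)\le C_0\E|\nabla F(Y)|^2$ for Lipschitz $F$. As a standard consequence, $\Pro(\big||Y|-\sqrt d\big|>u)\le Ce^{-cu}$.
\end{enumerate}
\end{thm}

We also use the following classical facts (see \cite{BGVV}). Marginals of log-concave functions are log-concave, and hence so are the tails of $\ip Xg$. Gr\"unbaum's inequality says that $\Pro(\ip Xg\ge0)\ge1/e$. If $X$ is uniform on a convex body, then $|X|\le n+1$.

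The next two lemmas describe tails in most directions. The second uses Sudakov's inequality in the way that Klartag did in \cite{K}.

\begin{lemma}\label{sub}
Let $V$ be a random vector with $\Pro(|V|>R)\le e^{-3u}$. Then $\Pro(\ip Vg>3R\sqrt u)\le e^{-2u}$ for all $g$ outside a set of Gaussian measure at most $2e^{-u}$.
\end{lemma}

\begin{proof}
We have $\Pro(\ip VG>3R\sqrt u)\le e^{-3u}+e^{-9u/2}$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{super}
For every $A\ge1$ there is $c_A>0$ with the following property. Let $V$ be a random vector in $\R^d$ with $|V|\le A\sqrt d$ and density at most $A^d$, and let $2\le q\le d$. Then $\Pro(\ip Vg>c_A\sqrt{qd})\ge e^{-q}$ for all $g$ outside a set of Gaussian measure at most $4e^{-c_Aq}$.
\end{lemma}

\begin{proof}
Take $M=\lfloor e^q/2\rfloor\ge e^{q/2}$ independent copies $V_j$ of $V$. A ball of radius $\delta\sqrt d$ has volume at most $(5\delta)^d$. So, for $\delta=e^{-3}/(5A)$, the copies are $\delta\sqrt d$-separated except with probability $e^{2q-3d}\le e^{-q}$. For separated points Sudakov's inequality gives $\E_G\max_j\ip{V_j}G\ge2c'\sqrt{qd}$, with $c'$ depending on $A$. By Gaussian concentration,
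$$
\Pro\big(\max_j\ip{V_j}G\le c'\sqrt{qd}\big)\le e^{-q}+e^{-c'^2q/(2A^2)}.
$$
If $\Pro(\ip Vg>c'\sqrt{qd})<e^{-q}$, then the event on the left has conditional probability at least $1/2$ given $G=g$. The lemma follows.
\end{proof}

Let $A_i=\{g:y_i|\ip{X_i}g|>h_i(g)\}$ and $\alpha_i=\gamma(A_i)$. Then $\alpha_i/2$ is the external angle of $K_{N,y}$ at $y_iX_i$, and $\sum_i\alpha_i=1$ almost surely. The gradient of $W$ with respect to $X_i$ is almost everywhere
$$
\nabla_iW=y_i\int_{A_i}\operatorname{sgn}\ip{X_i}g\,g\,d\gamma(g).
$$
For a unit vector $v$ we have $\int_A|\ip gv|\,d\gamma\le C\gamma(A)\sqrt{\log(e/\gamma(A))}$. Hence Theorem \ref{tools}(3), applied in $\R^{nN}$, gives
\begin{equation}\label{poincare}
\Var W\le C\,\E\sum_iy_i^2\alpha_i^2\log\frac e{\alpha_i}.
\end{equation}

\section{Random Caps and External Angles}\label{caps}

The sum $\sum_i\alpha_i^2$ is the probability that two random linear functionals are maximized at the same vertex, up to sign. By \eqref{poincare} we have to show that this is unlikely. Such links between variances and the stability of maximizers are a theme of \cite{Ch1}. We begin with the geometric estimate.

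\begin{proposition}\label{capprop}
Let $D$ be a convex set with $\mu(D)=e^{-p}$, $p>0$. For $g\neq0$ let $H_g=\{x:\ip xg\ge t(g)\}$ be the half-space with $\mu(H_g)=e^{-p}$. Then
$$
\E\,\mu(D\cap H_G)\le Ce^{-c\kappa}\mu(D),\qquad\kappa=\min\{p,\sqrt n,n^{3/2}/p\}.
$$
If $\mu$ is uniform on a convex body, one can take $\kappa=\min\{p,\sqrt n\}$.
\end{proposition}

\begin{proof}
The idea is to estimate the logarithmic slope of the tail of $\ip Xg$ at $t(g)$ in two ways. A large overlap makes the slope small, while log-concavity makes it large.

Put $u=c_1\kappa$, with $c_1$ small; no other constant in the proof depends on $c_1$. We may assume $u\ge2$, so that $n$ and $p$ are large. Let $V$ be distributed as $X$ conditioned on $D$. It is log-concave. Put $R=C_0(\sqrt n+2p)$, and for a convex body replace $R$ by $\min\{R,n+1\}$. In both cases
\begin{equation}\label{R}
\Pro(|V|>R)\le e^{-p}\le e^{-3u},\qquad \kappa\le C\min\{p,n\}\sqrt n/R .
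\end{equation}

\emph{Step 1: an isotropic projection.} Let $d=\lceil n/2\rceil$. Order the eigenvectors $e_1,\dots,e_n$ of the covariance of $V$ by decreasing eigenvalue, and let $s^2$ be the $d$-th eigenvalue. For each $i\le d$ there is a unit vector $v_i\in\operatorname{span}\{e_i,e_{n+1-i}\}$ with $\Var\ip V{v_i}=s^2$. Let $E$ be the span of the $v_i$. Then $P_EV=z_0+sY$, where $z_0\in E$ and $Y$ is isotropic and log-concave in $E$. With $r=2C_0\sqrt n$ we have $\Pro(|Y|>r)\le e^{-3u}$.

Write $g=g_1+g_2$ with $g_1\in E$ and $0\neq g_2\in E^\perp$, so that
$$
\ip Vg=\ip{z_0}{g_1}+s\ip Y{g_1}+\ip V{g_2}.
$$
Define $b(g_2)$ by $\Pro(\ip V{g_2}\ge b(g_2))=e^{-2u}$. Outside a set of Gaussian measure at most $8e^{-u}$, the vector $g$ satisfies
\begin{gather}
\Pro(\ip Y{g_1}>3r\sqrt u)\le e^{-2u},\qquad\Pro(\ip Vg>3R\sqrt u)\le e^{-2u},\label{good1}\\
\Pro\big(\ip V{g_2}\ge b(g_2),\ \ip Y{g_1}>6r\sqrt u\big)\ge e^{-C_1u}.\label{good2}
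\end{gather}
Indeed, \eqref{good1} is Lemma \ref{sub}. For \eqref{good2}, fix $g_2$ and condition $Y$ on the event $\{\ip V{g_2}\ge b(g_2),\,|Y|\le r\}$. This event has probability at least $e^{-3u}$, so the conditional density is at most $e^{3u}C_0^d\le(eC_0)^d$. Apply Lemma \ref{super} with $A=3C_0$ and $q=Cu$. Here $C$ is chosen so that $c_Aq\ge u$ and $c_A\sqrt{qd}\ge6r\sqrt u$, and $q\le d$ because $c_1$ is small.

It suffices to prove that $\Pro(V\in H_g)\le2e^{-2u}$ whenever \eqref{good1} and \eqref{good2} hold. Suppose that this fails for some such $g$. Put $t=t(g)$ and $F(\tau)=\Pro(\ip Xg\ge\tau)$, and let $\lambda\ge 0$ be a subgradient at $t$ of the convex function $-\log F$. Since $F(0)\ge1/e$, we have $t>0$.

\emph{Step 2: the slope is small.} Let $b=\ip{z_0}{g_1}+b(g_2)$. As $\Pro(\ip Vg\ge t)>2e^{-2u}$, \eqref{good1} gives $t\le b+3sr\sqrt u$ and $t\le3R\sqrt u$. By \eqref{good2},
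$$
F(t+3sr\sqrt u)\ge e^{-p}\,\Pro(\ip Vg\ge b+6sr\sqrt u)\ge e^{-p-C_1u}.
$$
Hence $3\lambda sr\sqrt u\le C_1u$, and so
\begin{equation}\label{small}
\lambda t\le\frac{CuR}{s\sqrt n}.
\end{equation}

\emph{Step 3: the slope is large.} We claim that
\begin{equation}\label{large}
\lambda t\ge c\min\{p,n\}/s .
\end{equation}
Convexity gives $\lambda t\ge\log(F(0)/F(t))\ge p-1$. We may therefore assume that $s$ is less than a small absolute constant. Let $f$ be the density of $X$, and consider the log-concave function
$$
\phi(z,\tau)=\int_{z+E^\perp}\mathbf 1_{\{\ip xg\ge\tau\}}f(x)\,dx,\qquad(z,\tau)\in E\times\R .
$$
Its integral over $z$ is $F(\tau)$, and $\phi(\cdot,0)\le C_0^d$ by Theorem \ref{tools}(2) for $P_EX$.

We have $\Pro(V\in H_g,\,|Y|\le r)\ge e^{-2u}\geq e^{-d}$. So $\phi(\cdot,t)$ has integral at least $e^{-p-d}$ over a ball of radius $sr$ in $E$, whose volume is at most $(Cs)^d$. Thus there is $z_1\in E$ with $C_0^{-d}\phi(z_1,t)\ge e^{-p}(C_2s)^{-d}$. Put $\beta=e^6C_2s\le1/2$. By log-concavity,
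$$
\phi\big((1-\beta)z_1+\beta z,(1-\beta)t\big)\ge\phi(z_1,t)^{1-\beta}\phi(z,0)^\beta
\ge\big(C_0^{-d}\phi(z_1,t)\big)^{1-\beta}\phi(z,0).
$$
Integrating over $z$ and using $\beta^\beta\ge1/e$, we get
$$
F((1-\beta)t)\ge e^{-p-1}\big(\beta^\beta e^{6(1-\beta)}\big)^d\ge e^{-p+d}.
$$
Hence $\lambda\beta t\ge d$, which proves \eqref{large}.

Together, \eqref{R}, \eqref{small} and \eqref{large} give $u\ge c\kappa$. This is a contradiction if $c_1<c$.
\end{proof}

\begin{proposition}\label{angles}
We have $\E\sum_i\alpha_i^2\le Ce^{-c\kappa}$, where $\kappa=\kappa(y)$ in general and $\kappa=\min\{k(y),\sqrt n\}$ if $\mu$ is uniform on a convex body.
\end{proposition}

\begin{proof}
We may assume that $\kappa$ is large. Let $H_{i,g}=\{x:y_i\ip xg>h_i(g)\}$. This half-space does not depend on $X_i$, and $\alpha_i/2=\gamma\{g:X_i\in H_{i,g}\}$. Put $u=c_1\min\{k(y),\sqrt n\}$ with $c_1$ small. We first show that
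\begin{equation}\label{smallcaps}
\Pro\big(\mu(H_{i,G})>e^{-2u}\text{ for some }i\big)\le Ce^{-c\kappa}.
\end{equation}
Let $j$ attain the maximum defining $k(y)$, and let $\ell=\min\{\log j,n\}\ge k(y)$. Apply Lemma \ref{sub} to $X$, and Lemma \ref{super} with $q=\ell/2$ to $X$ conditioned on $|X|\le2\sqrt n$. Outside a set of $g$ of measure at most $Ce^{-c\kappa}$,
$$
\Pro(\ip Xg>6C_0\sqrt{un})\le e^{-2u},\qquad\Pro(\ip Xg>c\sqrt{\ell n})\ge\tfrac34e^{-\ell/2}.
$$
For such $g$, the number of $i\le j$ with $\ip{X_i}g>c\sqrt{\ell n}$ is binomial with mean at least $\frac34e^{\ell/2}$. By Chebyshev's inequality it is at least two, except with probability $Ce^{-\ell/2}$. In that case, for every $i$,
$$
h_i(g)/y_i\ge cy_j\sqrt{\ell n}=c\sqrt{k(y)n}\ge6C_0\sqrt{un}.
$$
This proves \eqref{smallcaps}.

Let $D_{i,g}=H_{i,g}$ if $N^{-2}\le\mu(H_{i,g})\le e^{-2u}$, and $D_{i,g}=\emptyset$ otherwise. Write $\alpha_i/2=\beta_i+\beta_i'$, where $\beta_i=\gamma\{g:X_i\in D_{i,g}\}$. The events $\{X_i\in H_{i,G}\}$ are disjoint and $\kappa\le\log N$, so
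$$
\E\sum_i\beta_i'\le N\cdot N^{-2}+Ce^{-c\kappa}\le C'e^{-c\kappa}.
$$
Now fix all the points except $X_i$. By symmetry in $G$ and $G'$,
\begin{align*}
\E_{X_i}\beta_i^2&=\E_{G,G'}\,\mu(D_{i,G}\cap D_{i,G'})\\
&\le2\,\E_{G,G'}\big[\mu(D_{i,G}\cap D_{i,G'})\mathbf 1_{\{\mu(D_{i,G'})\le\mu(D_{i,G})\}}\big]
\le Ce^{-c\kappa}\,\E_{X_i}\beta_i .
\end{align*}
In the last step we fixed $G$, enlarged $D_{i,G'}$ to a half-space of measure $\mu(D_{i,G})$, and used Proposition \ref{capprop} with $2u\le p\le2\log N$. Since $\alpha_i^2/4\le\beta_i^2+2\beta_i'$ and $\sum_i\beta_i\le1$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By \eqref{poincare}, the Cauchy--Schwarz inequality and $\sum_i\alpha_i=1$,
$$
\Var W\le C\,\E\sum_i\alpha_i^{3/2}\le C\Big(\E\sum_i\alpha_i^2\Big)^{1/2}.
$$
Apply Proposition \ref{angles}.
\end{proof}

\section{Perturbed Polytopes with Large Fluctuations}\label{examples}

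To force fluctuations, we find a vertex with a large external angle and push it outwards, by an amount which changes the density only by a constant factor. This is a variant of Chatterjee's coupling method \cite{Ch2}.

\begin{lemma}\label{push}
Let $X$ have density $f$, let $s,M,\omega>0$, and let $S_j\subseteq B_j\subseteq\R^n$ be Borel sets. Suppose that for every $j$ and every $x\in S_j$:
\begin{itemize}
\item[a)] $\sum_{i\ne j}\mu(B_i)\le1/4$;
\item[b)] $(1+s)x\in B_j$ and $(1+s)^nf((1+s)x)\ge e^{-3}f(x)$;
\item[c)] the set $\Omega_{j,x}$ of those $g$ for which $y_j\ip xg\ge M$ and $\Pro(h(g)>y_j\ip xg)\le1/8$ has Gaussian measure at least $\omega$.
\end{itemize}
Then $\Pro(|W-b|\ge sM\omega/4)\ge c\sum_j\mu(S_j)$ for every $b\in\R$.
\end{lemma}

\begin{proof}
Let $\mathcal F_j$ be the event that $X_j\in B_j$ and $X_i\notin B_i$ for all $i\ne j$. These events are disjoint. Let $\mathcal E_j\subseteq\mathcal F_j$ be the event that, in addition, $X_j\in S_j$ and $h_j(g)\le y_j\ip{X_j}g$ on at least half of $\Omega_{j,X_j}$, in Gaussian measure. By a), c) and Markov's inequality, $\Pro(\mathcal E_j)\ge\mu(S_j)(1-\frac14-\frac14)$.

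Let $\Phi_j$ be the map which multiplies the $j$-th point by $1+s$. It enlarges the polytope, and on $\mathcal E_j$ it increases $W$ by at least $sM\omega/2$. Thus, with $O=\{|W-b|\ge sM\omega/4\}$, it maps $\mathcal E_j\setminus O$ into $\mathcal F_j\cap O$. By b) and a change of variables, $\Pro(\mathcal E_j)\le(1+e^3)\Pro(\mathcal F_j\cap O)$. Sum over $j$.
\end{proof}

To check c) we use the following bound, for a unit vector $v\in\R^{n-1}$ and $0\le\rho\le\sqrt n$:
\begin{equation}\label{gauss}
\gamma\{g'\in\R^{n-1}:\ip v{g'}\ge\rho,\ |g'|\le3\sqrt n\}\ge ce^{-\rho^2}.
\end{equation}
It follows by requiring that $\ip v{g'}\in[\rho,\rho+1]$ and that the orthogonal component has length at most $2\sqrt n$.

\begin{proof}[Proof of Theorem \ref{product}]
Write $X=(T/\sqrt2,Z)$, where $T$ has density $\frac12e^{-|t|}$. Use coordinates $x=(t/\sqrt2,z)$ and $g=(\sqrt2r,g')$. Then $\ip xg=rt+\ip z{g'}$, and $f$ is proportional to $e^{-|t|-|z|^2/2}$. For large $n$ the shell $\mathcal A=\{\sqrt n/2\le|z|\le\sqrt n\}$ has Gaussian measure at least $1/3$.

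\emph{The bound for all $N$.} Consider $g$ with $n^{1/4}\le r\le2n^{1/4}$ and $|g'|\le3\sqrt n$. Since $\Pro(T>\tau)\le\frac12e^{-\tau}$ for all real $\tau$,
$$
\Pro(|\ip Xg|>r\tau)\le\E e^{-\tau+\ip Z{g'}/r}\le e^{-\tau+5\sqrt n}.
$$
Choose $m$ so that the numbers $\tau_j=m/y_j-5\sqrt n$ satisfy $\sum_je^{-\tau_j}=1/8$. Then $\tau_j>0$, $m\ge1$ and $\Pro(h(g)>rm)\le1/8$. Let $B_j=\{t\ge\tau_j\}$. Let
$$
S_j=\{\tau_j\le t\le\tau_j+1,\ z\in\mathcal A\}
$$
if $\tau_j\le\log(16N)$, and $S_j=\emptyset$ otherwise. The discarded indices contribute at most $1/16$ to $\sum_je^{-\tau_j}$, so $\sum_j\mu(S_j)\ge c$. Conditions a) and b) of Lemma \ref{push} hold with $s=1/(n+\log(16N))$.

If $x\in S_j$ and $\ip{z/|z|}{g'}\ge20n^{1/4}$, then $\ip z{g'}\ge5r\sqrt n$, and so $y_j\ip xg\ge rm$. By \eqref{gauss}, c) holds with $M=1$ and $\omega=e^{-C\sqrt n}$. This proves the first assertion.

\emph{The case $N\le e^n$.} Here $\kappa(y)=\min\{k,\sqrt n\}$ with $k=k(y)$, so by the first assertion we may assume $k\le\sqrt n$. We have $\log j\le k/y_j^2$ and $\log j\le n$, hence also $\log j\le\sqrt{kn}/y_j$. Let $M=C_1\sqrt{(k+1)n}$ with $C_1$ large. For $|r|\le1$ and $|g'|\le3\sqrt n$,
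$$
\Pro(h(g)>M)\le\sum_j\Big(e^{-M/(2y_j)}+2e^{-M^2/(72ny_j^2)}\Big)\le\sum_j\frac1{16j^2}\le\frac18 .
$$
Take $B_1=\R^n$, $S_1=\{|t|\le1,\ z\in\mathcal A\}$, all other sets empty, and $s=1/\sqrt n$. Condition b) holds because $n\log(1+s)-s-(s+s^2/2)n\ge-2$. By \eqref{gauss} with $\rho=2(M+1)/\sqrt n$, condition c) holds with $\omega=ce^{-Ck}$. Since $sM\ge1$, Lemma \ref{push} completes the proof.
\end{proof}

We turn to the third regime. For $L\ge2n$ consider the probability density proportional to $e^{-|t|}$ on the double cone
\begin{equation}\label{doublecone}
\{(t,z)\in\R\times\R^{n-1}:|t|/L+\|z\|_\infty\le1\}.
\end{equation}
A vector with this density has the form $(T,UZ/L)$, where $U=L-|T|$ and $Z$ is uniform on $[-1,1]^{n-1}$ and independent of $T$. The density of $|T|$ is proportional to $e^{-t}(1-t/L)_+^{n-1}$, a function which is at most $e^{-t}$, and at least $e^{-2}$ on $[0,1]$. Hence there are $\sigma_1\sim1$ and $c\le\sigma_2\le1$ such that
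\begin{equation}\label{XL}
X=\Big(\frac T{\sigma_1},\frac{UZ}{\sigma_2L}\Big)
\end{equation}
is isotropic. It is also unconditional and log-concave. For $u\le L$,
$$
\Pro(U\le u)=\frac{I(u)}{I(L)},\qquad I(u)=\int_0^{u_+}e^vv^{n-1}\,dv .
$$
For $0<u\le u'$ we have
\begin{equation}\label{I}
e^{u'-u}(u'/u)^{n-1}\le\frac{I(u')}{I(u)}\le e^{u'-u}(u'/u)^n .
\end{equation}
The right inequality follows by rescaling $v$. The left one holds because $e^{-u}u^{1-n}I(u)=\int_0^ue^{-v}(1-v/u)^{n-1}dv$ is increasing.

The next lemma chooses $L$ so that the points which reach farthest along the axis, after weighting, lie at distance of order $n$ from an apex.

\begin{lemma}\label{tuning}
Let $\delta=a^{3/2}$ and $\varepsilon=e^{-34}$. There are $K,A\ge1$, depending only on $a$, with the following property. If $y$ is $a$-flat and $\log N\ge An$, then there are $L\ge\frac12a^3\log N$ and $m\ge\delta L/2$ such that $u_j=L-m/y_j$ and $p_j=\Pro(U\le u_j)$ satisfy
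$$
\sum_jp_j=\frac1{32},\qquad\sum_{u_j\le\varepsilon n}p_j\le\frac1{128},\qquad\sum_{u_j\ge Kn}p_je^{\delta u_j/4}\le\frac1{128}.
$$
\end{lemma}

\begin{proof}
Let $j_*$ maximize $y_j^2\log j$, and put $\ell=\log j_*$. By flatness $y_{j_*}^2\ell\ge a^3\log N$, so $y_{j_*}\ge\delta$ and $\ell\ge a^3\log N$. For $L\in[\ell/2,\ell]$ put $m=y_{j_*}(L-n)$. If $A$ is large, then $L\ge2n$ and $m\ge\delta L/2$. Since $u_j\ge n$ for $j\le j_*$,
$$
\Sigma:=e^\ell I(n)\le\sum_jI(u_j).
$$
For $0\le u<L$ let $x=(L-u)/(L-n)$. The inequality $u_j\ge u$ means that $y_{j_*}/y_j\le x$. It implies $x\ge\delta$ and, by the choice of $j_*$, $\log j\le\ell x^2$. Therefore
$$
\#\{j:u_j\ge0\}\le e^{\ell+16n},\qquad\#\{j:u_j\ge u\}\le e^{\ell-(1+\delta)(u-n)}\quad(u\ge n).
$$
For the second bound we used $\ell(1-x)(1+x)\ge(u-n)(1+\delta)$.

By \eqref{I} we have $I(\varepsilon n)\le e^{-17n}I(n)$, so $\sum_{u_j\le\varepsilon n}I(u_j)\le\Sigma/4$. If $K$ is a large integer depending on $\delta$ and $u\ge Kn$, then
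$$
\sum_{u\le u_j<u+1}I(u_j)\le e\,\Sigma\Big(\frac{u+1}n\Big)^ne^{-\delta(u-n)}\le\Sigma e^{-\delta u/2}.
$$
Enlarging $K$, we get $\sum_{u_j\ge Kn}I(u_j)e^{\delta u_j/4}\le\Sigma/4$.

It remains to arrange that $\sum_jp_j=\sum_jI(u_j)/I(L)$ equals $1/32$. This sum is continuous in $L$. By \eqref{I}, $I(u)\le e^{2(u-n)}I(n)$ for $u\ge n$. So at $L=\ell/2$ the sum is at least $\Sigma/I(L)\ge1$. At $L=\ell$ it is at most
$$
(e^{16n+2Kn}+1)\frac\Sigma{I(\ell)}\le(e^{16n+2Kn}+1)\,e^n\Big(\frac n\ell\Big)^{n-1},
$$
which is less than $1/32$ if $A$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cone}]
Let $A=A(a)$ be large. If $\log N\le n$, use the second assertion of Theorem \ref{product}. If $n\le\log N\le An$, then $\kappa_{n,N}\ge\sqrt n/A$ and the first assertion suffices. So let $\log N\ge An$. Take $L,m$ from Lemma \ref{tuning} and $X$ from \eqref{XL}. Put $\chi=n^{3/2}/L$, so that $\chi\le\sqrt n$ and $\chi\le C_a\kappa_{n,N}$.

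Consider $g=(\sigma_1r,g')$ with $\sqrt{1+\chi}\le r\le2\sqrt{1+\chi}$ and $|g'|\le3\sqrt n$. The variable $\zeta=|\ip Z{g'}|/(\sigma_2rL)$ is independent of $U$, and $\zeta\le Cn/L\le1/2$. Moreover,
$$
|\ip Xg|\le r\big(L-(1-\zeta)U\big).
$$
For $D\ge0$, the inequality $y_j|\ip Xg|>r(m+D)$ therefore implies $u_j>D$ and $U\le(1+2\zeta)(u_j-D)$. By \eqref{I} and the bound $\E e^{\lambda|\ip Z{g'}|}\le2e^{\lambda^2|g'|^2/2}$, its probability is at most
$$
p_je^{-D}\,\E e^{2\zeta(n+u_j)}\le2p_j\exp\Big(-D+\frac{C_1n(n+u_j)^2}{r^2L^2}\Big).
$$
Set $D=C_1(K+1)^2\chi$. The last fraction is at most $D$ if $0<u_j\le Kn$. If $u_j\ge Kn$, it is at most $4C_1u_jn/L\le\delta u_j/4$, as $A$ is large. By Lemma \ref{tuning},
\begin{equation}\label{level}
\Pro\big(h(g)>r(m+D)\big)\le\frac2{32}+\frac2{128}\le\frac18 .
\end{equation}

We describe points of the support by their coordinates $T,U,Z$. Let $B_j=\{U\le u_j\}$. If $\varepsilon n<u_j<Kn$, let
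$$
S_j=\{T>0,\ u_j/2\le U\le u_j,\ \|Z\|_\infty\le1-1/n,\ |Z|\ge\sqrt n/4\},
$$
and let $S_j=\emptyset$ otherwise. In the first case $\mu(S_j)\ge cp_j$, by \eqref{I}, the inequality $(1-1/n)^{n-1}\ge1/e$ and the law of large numbers. Thus $\sum_j\mu(S_j)\ge c$, and condition a) of Lemma \ref{push} holds.

Put $s=\varepsilon/(2L)$. On $S_j$, the norm which defines \eqref{doublecone} is at most $1-U/(Ln)\le1-s$. Dilation by $1+s$ therefore keeps $S_j$ inside the support. It decreases $U$ and multiplies the density by $e^{-sT}\ge1/e$. This is b).

Finally, let $x\in S_j$ and $\ip{Z/|Z|}{g'}\ge\rho$. Since $u_j>0$, we have $y_j>m/L\ge\delta/2$. Hence
$$
y_j\ip xg\ge rm+\frac{\delta\varepsilon}{16}\chi\rho\ge r(m+D)
$$
for $\rho=C_a\sqrt{1+\chi}$. This $\rho$ is at most $\sqrt n$ when $n\ge n_0(a)$. By \eqref{gauss} and \eqref{level}, c) holds with $M=\delta L/2$ and $\omega=c_ae^{-C_a\chi}$. As $sM=\varepsilon\delta/4$, Lemma \ref{push} proves the first assertion. The second follows by taking $b=\E w(K_{N,y})$ and using Theorem \ref{upper}.
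\end{proof}

\begin{proof}[Proof of Corollary \ref{random}]
The one-dimensional marginals of $X$ have first absolute moments of order one and exponential tails. Hence
\begin{equation}\label{mean}
c\|y\|_\infty\le\E_{X_1,\dots,X_N}w(K_{N,y})\le C\|y\|_\infty\log N .
\end{equation}
Part b) follows from Theorem \ref{product} by conditioning on $y$.

In each of the three models, $y$ is distributed as a random multiple of a vector of independent copies $\xi_i$ of a symmetric log-concave variable $\xi$ (see \cite{SZ} for $B_p^N$). Choose $t$ with $\Pro(|\xi|>t)=N^{-1/2}$. By log-concavity, $\Pro(|\xi|>4t)\le N^{-2}$. By the union bound and Chebyshev's inequality, with probability at least $1-5/\sqrt N$ all $|\xi_i|$ are at most $4t$ and at least $\sqrt N/2$ of them exceed $t$. For $N\ge16$, which we may assume, $y$ is then $\frac14$-flat. Part a) now follows from Theorem \ref{upper}, \eqref{mean} and Chebyshev's inequality.
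\end{proof}

\begin{rmk}
The $p$-stable perturbations of \cite{AP} behave differently. For them $N^{-1/p}\|y\|_\infty$ converges to a Fr\'echet law. By \eqref{mean}, the averaged mean width exceeds any fixed multiple of $N^{1/p}$ with probability bounded away from zero. So the probability in Theorem 1.4 of the arXiv version of \cite{AP} cannot tend to one, as it is stated to do.
\end{rmk}

\section{The Exact Order for Few Vertices}\label{few}

In this section $n$ is large, as the hypothesis of Theorem \ref{exact} ensures. Put $s_0=c_1n^{1/4}$ with $c_1$ small, and let
$$
\tau_g(s)=\Pro(|\ip Xg|>s\sqrt n).
$$
We use that $-\Psi'(s)/\Psi(s)$ is increasing and lies between $s$ and $s+1$. The first lemma is in the spirit of Sodin's estimates for average marginals \cite{So}.

\begin{lemma}\label{moments}
For $0\le s\le s_0$,
$$
\E\tau_G(s)\ge c\Psi(s),\qquad\E\tau_G(s)^2\le C\Psi(s)^2,\qquad\E\Psi(s\sqrt n/|X|)^2\le C\Psi(s)^2 .
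$$
\end{lemma}

\begin{proof}
Let $\Gamma$ be the Gram matrix of $X_1/\sqrt n$ and $X_2/\sqrt n$, and let $\eta=\|\Gamma-\mathrm{Id}\|_{\rm op}$. Theorem \ref{tools}(3), applied to $X_1$, $X_2$ and $(X_1+X_2)/\sqrt2$, gives $\Pro(\eta>u/\sqrt n)\le Ce^{-cu}$ for $u\le\sqrt n$. For $\eta\le1/2$, the numbers $\Psi(s/\sqrt{1\pm\eta})$ are within a factor $e^{C\eta(1+s^2)}$ of $\Psi(s)$. Since $\E\tau_G(s)=\E\Psi(s\sqrt n/|X_1|)$ and $\eta\le C/\sqrt n$ with probability at least $1/2$, the first inequality follows.

For $\eta\le1/2$, the Gaussian density with covariance $\Gamma$ is at most three times the one with covariance $(1+\eta)\mathrm{Id}$. So each of the other two expectations is at most
$$
3\Psi(s)^2\,\E\big[e^{2C\eta(1+s^2)}\mathbf 1_{\{\eta\le1/2\}}\big]+Ce^{-c\sqrt n}.
$$
This is at most $C'\Psi(s)^2$ if $c_1$ is small.
\end{proof}

Next we bound the lower deviations of $\tau_G(s)$. The use of Ehrhard's inequality for this purpose follows Paouris and Valettas \cite{PV}.

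\begin{lemma}\label{lowerdev}
For $0\le s\le s_0/4$ and $1\le v\le s_0^2/16$,
$$
\gamma\{g:\tau_g(s)<ce^{-2v}\Psi(s)\}\le Ce^{-cv^2}.
$$
\end{lemma}

\begin{proof}
Define $r>s$ by $r(r-s)=v$. Then $1\le r\le s_0/2$ and $\Psi(r)\ge e^{-2v}\Psi(s)$. By Lemma \ref{moments} and the Paley--Zygmund inequality, there is an absolute $c_2\in(0,1/e)$ such that $\gamma\{\tau_g(r)>\varepsilon\}\ge c_2$, where $\varepsilon=c_2\Psi(r)$. Define $t(g)$ by $\tau_g(t(g))=\varepsilon$, and consider the norm
$$
\|g\|=\sup_{\mu(B)=\varepsilon}\frac1{\varepsilon\sqrt n}\int_B|\ip xg|\,d\mu(x)=t(g)+\frac1\varepsilon\int_{t(g)}^\infty\tau_g(u)\,du .
$$
Both one-sided tails of $\ip Xg/\sqrt n$ are log-concave, at least $1/e$ at $0$, and at most $e^{-1-r^2/2}$ at $t(g)$. Hence $\tau_g(t(g)+u)\le\varepsilon e^{-ur^2/(2t(g))}$ for $u\ge0$, and
$$
t(g)\le\|g\|\le(1+2/r^2)\,t(g).
$$
In particular $\gamma\{\|g\|>r\}\ge c_2$. For a large constant $A$, Markov's inequality and Lemma \ref{moments} give
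$$
\gamma\{t(g)>r+A/r\}\le C\Psi(r+A/r)/\varepsilon\le Ce^{-A}/c_2\le c_2/2 .
$$
Thus $\gamma\{\|g\|>r+C/r\}\le c_2/2$.

By Ehrhard's inequality \cite{E}, the function $u\mapsto\Phi^{-1}(\gamma\{\|g\|\le u\})$ is concave, where $\Phi$ is the normal distribution function. By the two bounds just proved, it is at most $C$ at $r$ and its slope to the left of $r$ is at least $cr$. So $\gamma\{\|g\|\le r-u/r\}\le Ce^{-cu^2}$ for $u\ge0$. Finally, $\tau_g(s)<\varepsilon$ implies $\|g\|\le s+2/r=r-(v-2)/r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
By continuity we may assume that all $y_i>0$. Take $c_0$ so small that $\Psi(s_0/4)\le1/N$ and $\log_2(2N)\le s_0^2/4$. Put $Q_i(t)=\Psi(t/y_i)$ and $S(t)=\sum_iQ_i(t)$. For integers $\ell\ge0$ define $t_\ell$ by $S(t_\ell)=\min\{2^{\ell-1},N\}$. Then $t_0=m$, and $t_\ell=0$ for large $\ell$. We claim that
\begin{equation}\label{lowmax}
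\Pro(h_i(G)\le t_\ell\sqrt n)\le Ce^{-c\ell^2}.
\end{equation}
We may assume $\ell\ge4$ and $t_\ell>0$. The indices $j$ with $t_\ell/y_j>s_0/4$ contribute at most $1$ to $S(t_\ell)$. Apply Lemma \ref{lowerdev} to the others, with $v=\ell/4$. By Markov's inequality, outside a set of $g$ of measure at most $Ce^{-c\ell^2}$, the indices with $\tau_g(t_\ell/y_j)\ge ce^{-\ell/2}Q_j(t_\ell)$ contribute at least $(S(t_\ell)-1)/2$ to $S(t_\ell)$. For such $g$,
$$
\Pro(h_i(g)\le t_\ell\sqrt n)\le\exp\Big(1-\sum_j\tau_g(t_\ell/y_j)\Big)\le\exp\big(1-c(2/\sqrt e)^\ell\big).
$$
This proves \eqref{lowmax}.

By \v{S}id\'ak's inequality \cite{Si}, a symmetric slab and a symmetric convex set are positively correlated under $\gamma$. Splitting $A_i$ according to the value of $h_i$, we obtain
$$
\alpha_i\le\Psi\Big(\frac{t_0\sqrt n}{y_i|X_i|}\Big)+\sum_{\ell\ge0}\Psi\Big(\frac{t_{\ell+1}\sqrt n}{y_i|X_i|}\Big)\,\gamma\{h_i\le t_\ell\sqrt n\}.
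$$
The two factors in each summand are independent. By Lemma \ref{moments}, \eqref{lowmax} and $\Psi(s_0)\le1/N$,
\begin{equation}\label{L2}
(\E\alpha_i^2)^{1/2}\le C\sum_{\ell\ge0}e^{-c\ell^2}\Big(Q_i(t_\ell)+\frac1N\Big).
\end{equation}

The ratio $\sum_iQ_i(t)^2/S(t)^2$ is non-decreasing in $t$. Indeed, with $\lambda_i=-Q_i'/Q_i$, its logarithmic derivative is
$$
2\Big(\frac{\sum_i\lambda_iQ_i}{\sum_iQ_i}-\frac{\sum_i\lambda_iQ_i^2}{\sum_iQ_i^2}\Big),
$$
which is non-negative because $(\lambda_i)$ and $(Q_i)$ are oppositely ordered. Hence $\sum_iQ_i(t_\ell)^2\le4^\ell\sum_iq_i^2$. Also $1/N\le4\sum_iq_i^2$. So \eqref{L2} and Minkowski's inequality give
$$
\E\sum_i\alpha_i^2\le C\sum_iq_i^2 .
$$
Since $q_1\le1/2$, we have $m\ge c$, and therefore $y_i^2\log(e/q_i)\le Cm^2$. Moreover $\alpha^2\log(e/\alpha)\le\alpha^2\log(e/q)+q^2$ for $\alpha,q\in(0,1]$. Now \eqref{poincare} yields $\Var W\le Cm^2\sum_iq_i^2$.

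For the lower bound let $X$ be standard Gaussian. The variables $(|X_i|^2-n)/\sqrt{2n}$ are centered and orthonormal. Bessel's inequality and integration by parts give
$$
\Var W\ge\frac1{2n}\sum_i\big(\E\ip{X_i}{\nabla_iW}\big)^2 .
$$
The variables $\xi_j=\ip{X_j}{G/|G|}$ are independent standard Gaussians, independent of $G$. Hence
$$
\E\ip{X_i}{\nabla_iW}=\E|G|\cdot\E\big[y_i|\xi_i|\mathbf 1_{\{y_i|\xi_i|=\max_jy_j|\xi_j|\}}\big]\ge\E|G|\,\frac{mq_i}2,
$$
because $\max_{j\ne i}y_j|\xi_j|\le m$ with probability at least $1/2$. Thus $\Var W\ge cm^2\sum_iq_i^2$. For $y=(1,\dots,1)$ we have $q_i=1/(2N)$ and $m^2\sim\log N$.
\end{proof}

\end{document}
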